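# Learning Weak Constraints in Polynomial Time from Ordering Queries and Violating Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak constraints express preferences in Answer Set Programming (ASP). The ILASP systems learn them by searching a list of candidate rules, which grows exponentially with the length of a rule. We show that this search is unnecessary when the learner may ask for comparisons between collections of answer sets. Our algorithm exactly learns first-order weak constraints with integer weights of either sign and any number of priority levels. It runs in randomised time polynomial in the size of the target, the size of the counterexamples and $2^\nu$, where $\nu$ is the largest number of negative literals in one body. The arity of predicates is bounded, but the number of variables and the length and shape of bodies are unrestricted, and no solver is called. For $k$ negation-free weak constraints at one level it needs at most $k+1$ counterexamples, and every polynomial-time learner needs $\Omega(k)$. Without counterexamples, learning negation-free targets of size $s$ takes time $s^{\Theta(\log s)}$, and remains superpolynomial for two weak constraints over a fixed vocabulary.

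**Keywords:** Inductive Logic Programming, Preference Learning, Answer Set Programming, Exact Learning

## 1 Introduction

Many problems solved with ASP have far more feasible solutions than acceptable ones. Weak constraints rank the solutions by charging a weight, at some priority level, for every occurrence of a pattern. The right patterns are often hard to write down, even for a user who can easily say which of two timetables is better.

Law, Russo and Broda (2015) brought this problem into Inductive Logic Programming (ILP). Their framework $ILP_{LOAS}$ learns weak constraints from ordered pairs of partial answer sets. Their algorithm ILASP2 repeatedly selects a hypothesis from a search space $S_M$ and looks for a reason to reject it, such as a *violating pair* of answer sets that it ranks wrongly. They identify large hypothesis spaces as the remaining obstacle to scalability. Indeed, the encoding lists every rule of $S_M$, and even for a listed propositional space, deciding whether a solution exists is $NP^{NP}$-complete.

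We prove that this obstacle disappears if the learner can also ask questions. An *ordering query* asks, for instance, whether three weeks of one timetable and two of another are better than five weeks of a third. With such queries, weak constraints can be learned exactly in polynomial time, provided each body has at most logarithmically many negative literals. The learner never lists a search space, and the number of violating pairs it needs is independent of the number of candidate rules.

There are two main difficulties. First, terms with opposite signs can cancel on everything the learner has seen, so the target may imitate a rule that it does not contain. Second, computing the cost of an interpretation is #P-hard for bodies of unbounded size, so the learner cannot test its own hypothesis on an example. We address both with a procedure that constructs a body and uses the teacher's answers to certify its counts on the examples, whether or not that body belongs to the target.

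Section 2 gives the background, and Section 3 defines the learning model and states the results. Section 4 presents the algorithm, and Section 5 determines what is lost without violating pairs. Related and future work follow. The encodings used in the queries are in the appendix.

## 2 Background

Fix a constant $r$. A *vocabulary* $\sigma$ is a finite set of predicates with arities between $1$ and $r$. A *structure* is a finite domain with a set of $\sigma$-atoms over it. We regard interpretations as structures, and write $[n]=\{1,\dots,n\}$.

We consider weak constraints

$$:\sim\ b_1,\dots,b_p.\ [w@l,\ id,\ X_1,\dots,X_n]$$

with $p\ge1$ and integer weight $w$. Each $b_i$ is an atom over variables, a negated atom, or an inequality between variables. The last two kinds are called *negative literals*. Every variable must occur in a positive atom. As in the search space of Law et al. (2015), the tuple contains all variables of the body, and the identifier $id$ keeps different constraints apart. An argument position reserved for constants by the mode declarations is folded into the predicate name.

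The cost of an interpretation $A$ at a level is the sum, over the weak constraints at that level, of the weight times the number of assignments satisfying the body. Listing the levels from most to least important gives the *cost vector* $c(A)=(c_1(A),\dots,c_L(A))$. Lexicographically smaller vectors are preferred. Two sets of weak constraints are *equivalent* if they order all finite interpretations in the same way, including ties.

A homomorphism between structures is a map that preserves atoms. For rational weights $x$ on the elements of $G$, let

$$\hom(F,G;x)=\sum_{\varphi:F\to G}\ \prod_{u\in F}x_{\varphi(u)},$$

where the sum is over homomorphisms. We omit $x$ when all weights are 1. Three standard facts will be used.

- Counts multiply over the direct product $G\times G'$, when a pair is weighted by the product of its weights.
- Non-negative integer weights give the unweighted count in the *blow-up* of $G$, which has $x_a$ interchangeable copies of each element $a$.
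- Zero weights select induced substructures, such as the parts of a disjoint union $G\sqcup G'$.

We write $J_n$ for the structure on $[n]$ in which every atom holds.

A *pattern* is a non-empty structure in which every element occurs in an atom. Thus a pattern is a body without negative literals. A *count function* is a sum

$$f=\sum_{j=1}^{K}w_j\hom(F_j,\cdot)$$

over pairwise non-isomorphic patterns, with non-zero rational coefficients. Its parameters are $K$, a bound $v$ on the number of elements of a pattern, and a bit length $b$: there is a common denominator $q\le2^b$ with every $|qw_j|\le 2^b$.

The indicator of a negative literal is one minus the indicator of an atom or an equality. Expanding these products shows that the levels of $k$ weak constraints, with at most $\nu$ negative literals each, are count functions with at most $k2^\nu$ patterns in total.

**Example 1.** The interview preferences of Law et al. (2015) can be written as

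```
:~ assign(D,S), c1(D,S).                 [1@2, r1, D, S]
:~ assign(D,S1), assign(D,S2), S1 != S2. [1@1, r2, D, S1, S2]
```

The cost of the second constraint is the count of `assign(D,S1), assign(D,S2)` minus the count of `assign(D,S)`. So negative coefficients arise even when all weights are positive.

## 3 Learning from Ordering Queries

A teacher holds a *target* consisting of $k$ weak constraints on $L$ levels. The learner is given $\sigma$, a bound $\nu$ on the number of negative literals per body, and a bound $s$ on the written length of $\sigma$ and the target. Weights are written in binary.

**Definition 1.** An *ordering query* consists of two lists of finite interpretations, each interpretation having a positive multiplicity written in binary. The teacher reports which list has the lexicographically smaller total cost, or that they tie.

After padding with the empty interpretation, this is a comparison of two lotteries by expected cost. If the positive atoms of each body are connected, it is also an ordinary comparison of two disjoint unions. Any interpretation over $\sigma$ may be used, as when the background knowledge chooses $\sigma$-atoms freely.

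**Definition 2.** A *violating pair* for a hypothesis is a pair of interpretations that it orders differently from the target.

Let $\Lambda$ be the sum of $s$, $2^\nu$, $\log(1/\delta)$ and the total size of the interpretations supplied to the learner.

**Theorem 1.** *There is a randomised learner using ordering queries for which the following hold with probability at least $1-\delta$.*

1. *Given any finite set of interpretations, it outputs in time $\mathrm{poly}(\Lambda)$ a set of weak constraints that orders them exactly as the target does. The output has length $\mathrm{poly}(s,2^\nu,\log\Lambda)$.*
2. *Suppose that after each output, a violating pair for it is added to the set. Then at most $(k2^\nu+1)L^2$ pairs can be added before the output is equivalent to the target. The total time is $\mathrm{poly}(\Lambda)$.*

Part 2 is polynomial-time exact learning in the sense of Angluin (1988) whenever $\nu=O(\log s)$. Part 1 and Occam's razor (Blumer et al. 1987) give polynomial-time PAC learning with ordering queries for the same class, under any distribution on pairs of interpretations.

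The theorem also applies to the loop of ILASP2. Suppose that the background knowledge has no weak constraints and that the target respects the cautious orderings of a task. Any pair of answer sets on which a hypothesis violates one of these orderings is then a violating pair in our sense. So at most $(k2^\nu+1)L^2$ such pairs can be found before all cautious orderings are respected. A brave ordering is respected once a pair witnessing it for the target is supplied. Finding the pairs is not counted in our running time.

The next two results show how much the violating pairs contribute.

**Theorem 2.** *With ordering queries alone, an equivalent hypothesis can be found in randomised time $s^{O(\nu+\log s)}$. Polynomial time suffices if $L=1$, $\nu=0$ and all weights are positive.*

**Theorem 3.** *Consider any learner that succeeds with probability at least $1/2$ on targets with $L=1$, $\nu=0$ and weights $\pm1$. In the worst case:*

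1. *if it runs in polynomial time, it needs $\Omega(k)$ violating pairs;*
2. *without violating pairs, it needs time $s^{\Omega(\log s)}$;*
3. *without violating pairs, it needs time $s^{\Omega(\log\log s)}$ even for $k=2$ and one fixed vocabulary of arity three.*

These lower bounds are unconditional, since they concern only the total size of the queries.

## 4 Algorithm

The algorithm uses three lemmas, proved in the appendix. The first turns comparisons into numbers.

**Lemma 1.** *The learner can maintain $\ell\le L$ reference interpretations with linearly independent cost vectors. They determine rational linear combinations $g_1,\dots,g_\ell$ of $c_1,\dots,c_L$ with the following properties.*

- *(a) Given $G$, a polynomial-time procedure using ordering queries returns $g_1(G),\dots,g_\ell(G)$ if $c(G)$ lies in the span of the reference costs. Otherwise it makes $G$ a new reference.*
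- *(b) Interpretations whose costs lie in that span are ordered by the target exactly as they are ordered lexicographically by $(g_1,\dots,g_\ell)$.*
- *(c) The bit length of each count function $g_i$ is $\mathrm{poly}(s)\log(N+2)$, where $N$ bounds the sizes of the references.*

The second supplies arbitrary element weights, and replaces large structures by small ones.

**Lemma 2.**

- *(a) Given the values of a count function $f$ on unweighted structures of our choice, $f(G;x)$ can be computed in polynomial time for any rational $x$.*
- *(b) Suppose a polynomial of degree at most $v$ can be evaluated, and is non-zero at a given rational point. In polynomial time one can find a point where it is non-zero, having at most $v$ non-zero coordinates, all in $[v]$.*

The third is the main step. The following example shows why it cannot promise to find a pattern of the target.

**Example 2.** Add the counts of `p(X),q(X)` and `p(X),r(X)`, and subtract the count of `p(X)`. The result equals the count of `p(X),q(X),r(X)` unless some element satisfies `p` alone. That last body does not occur in the sum, but it may be the right hypothesis for the examples seen so far.

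**Lemma 3.** *Let $g=\sum_j u_j\hom(F_j,\cdot)$ be a count function whose weighted values are available. Suppose we are given a structure on which $g$ is non-zero, and any structure $Z$. In randomised polynomial time one can find a pattern $F$ with at most $v$ elements, and a structure $D$ of size $\mathrm{poly}(v,|\sigma|)$, such that:*

- *(a) if $\hom(P,D;x)=\hom(F,D;x)$ for all $x$, then $P\cong F$;*
- *(b) there are a rational $\kappa\neq0$ and a rational linear combination $\tau$ of functions $\hom(\cdot,D;x)$ with $\tau(F)\ne0$ and*

$$\sum_j u_j\,\tau(F_j)\hom(F_j,Z\sqcup D;x)=\kappa\hom(F,Z\sqcup D;x)\quad\text{for all }x.$$

In words, a reweighting of $g$ behaves exactly like the single pattern $F$ on $Z$ and $D$. The learner will not need to compute $\tau$ or $\kappa$.

### 4.1 Fitting one count function

Fix $f=\sum_{j=1}^Kw_j\hom(F_j,\cdot)$. Let $h(G;x)=(\hom(F_j,G;x))_j\in\mathbb Q^K$, and let $\mathrm{span}(G)$ be the span of these vectors over all $x$. Vectors are multiplied coordinatewise, with unit $\mathbf 1=h(J_1)$. Define

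$$\langle y,z\rangle=\sum_jw_jy_jz_j .$$

The learner cannot see these vectors. It can compute their inner products, and those of their products, because these are values of $f$ on direct products.

The learner keeps a *basis* $X_1,\dots,X_m$, initially empty. Each $X_a$ has at most $v^2$ elements, and the matrix $(f(X_a\times X_{a'}))$ is non-singular, so $m\le K$. Let $V$ be the span of the $h(X_a)$. The form is non-degenerate on $V$, so there is an orthogonal projection $\pi$ onto $V$.

**Definition 3.** A structure $Z$ is *flat* if $\langle y,z\rangle=\langle\pi y,z\rangle$ for all $y,z\in\mathrm{span}(Z)$.

Flatness says that the polynomial $\langle h(Z;x)-\pi h(Z;x),\,h(Z;x')\rangle$ vanishes. We test this at a random point, using the Schwartz–Zippel lemma. If the value is non-zero, we apply Lemma 2(b) to $x$ and then to $x'$. This gives blow-ups $X,X'$ with at most $v^2$ elements whose components orthogonal to $V$ have non-zero inner product. If either component has non-zero inner product with itself, we add that structure to the basis. Otherwise we add both. In each case the matrix stays non-singular. We call this *extending the basis*.

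Suppose $Z$ is flat and has $J_1$ and all $X_a\times X_{a'}$ among its parts. Define $y*z=\pi(yz)$ on $V$. For $y,z,t,u\in V$, flatness gives

$$\langle (y*z)*t,u\rangle=\langle\pi(yz),tu\rangle=\langle yz,tu\rangle,\qquad \langle\pi\mathbf 1*y,z\rangle=\langle\pi\mathbf1,yz\rangle=\langle y,z\rangle .$$

The expression $\langle yz,tu\rangle$ is symmetric in all four vectors. Hence $(V,*)$ is a commutative associative algebra with unit $\pi\mathbf1$, and the learner can compute its multiplication table.

The unit of such an algebra is the sum of its *primitive idempotents*. These are the non-zero $e=e*e$ for which $e*V$ has no idempotents other than $0$ and $e$. The primitive idempotents of a finite-dimensional commutative $\mathbb Q$-algebra can be computed from its multiplication table in polynomial time (Lenstra and Silverberg 2018).

**Algorithm 1 (FIT).** The basis persists between calls. So does a structure $E$, which contains all the examples as disjoint parts.

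1. Let $Z$ be the disjoint union of $E$, $J_1$, all $X_a$ and all $X_a\times X_{a'}$. If $Z$ is not flat, extend the basis and return to step 1.
2. Compute the primitive idempotents of $(V,*)$.
3. For each such $e$, apply Lemma 3 to $g_e=\langle e,h(\cdot)\rangle$ and $Z$, obtaining $F_e$ and $D_e$.
4. Let $Z^+$ be the disjoint union of $Z$, all $D_e$ and all $X_a\times D_e$. If $Z^+$ is not flat, extend the basis and return to step 1.
5. Add the $D_e$ to $E$, and output $\hat f=\sum_e\langle e,\mathbf1\rangle\hom(F_e,\cdot)$.

In step 3, $g_e$ is non-zero on some $X_a$ because the form is non-degenerate on $V$. There are at most $K$ extensions, so FIT runs in polynomial time. Each randomised step can be given exponentially small error at polynomial cost. We assume below that none fails.

**Proposition 1.**

- *(a) $\hat f$ has at most $K$ terms and equals $f$ on every example. Its bit length is $\mathrm{poly}(K,v,b)$.*
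- *(b) If an example on which $\hat f\ne f$ is added, the next call extends the basis.*
- *(c) If $\mathrm{span}(E)=\mathbb Q^K$ at the start of a call, or if all $w_j>0$, then $\hat f=f$.*

*Proof.* (a) Fix $e$, and take $\tau$ and $\kappa$ from Lemma 3. The vector $t=(\tau(F_j))_j$ lies in $\mathrm{span}(D_e)$, so $et\in\mathrm{span}(Z^+)$. Put $\theta=\pi(et)$ and $\psi(y)=\langle\theta,y\rangle/\kappa$. Lemma 3(b) and flatness give

$$\psi\big(h(Z\sqcup D_e;x)\big)=\hom(F_e,Z\sqcup D_e;x)\quad\text{for all }x.\tag{1}$$

In particular $\psi(\mathbf 1)=1$, so $\theta\neq0$. Also $\psi(\pi t)=\psi(t)=\tau(F_e)\ne0$.

Since $Z$ contains the $X_a$ and their pairwise products, (1) gives $\psi(yz)=\psi(y)\psi(z)$ for $y,z\in V$. Therefore $\langle\theta*y,z\rangle=\langle\theta,yz\rangle=\psi(y)\langle\theta,z\rangle$, that is,

$$\theta*y=\psi(y)\,\theta\qquad(y\in V).\tag{2}$$

For $z\in V$, flatness also gives $\langle\theta,z\rangle=\langle t,ez\rangle=\langle\pi t,ez\rangle$. Thus $\theta=e*\pi t$. It follows that $\theta*e=\theta$, so $\psi(e)=1$ and $\psi(\theta)=\psi(e)\psi(\pi t)=\tau(F_e)$. By (2), $\theta/\tau(F_e)$ is a non-zero idempotent in $e*V$, and so it equals $e$. Equation (1) becomes

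$$\langle e,h(Z\sqcup D_e;x)\rangle=\langle e,\mathbf1\rangle\hom(F_e,Z\sqcup D_e;x),\qquad\langle e,\mathbf1\rangle\neq0.\tag{3}$$

For an example $A$ we conclude that

$$f(A)=\langle\mathbf1,h(A)\rangle=\langle\pi\mathbf1,h(A)\rangle=\sum_e\langle e,h(A)\rangle=\hat f(A).$$

There are at most $m\le K$ primitive idempotents. The coefficients are computed in polynomial time from values of $f$ on products of at most three basis structures, which bounds their bit length.

(b) Suppose the basis is not extended. Then the idempotents are unchanged, and the call returns patterns $F'_e$. The old $D_e$ is now part of $Z$. Applying (3) in both calls gives $\hom(F'_e,D_e;x)=\hom(F_e,D_e;x)$ for all $x$. By Lemma 3(a) the output is unchanged, which contradicts (a).

(c) In either case flatness forces $y=\pi y$ for all $y\in\mathrm{span}(Z^+)$. In the first case this is because the form is non-degenerate on $\mathbb Q^K$, and in the second because it is positive definite. So $*$ is the coordinatewise product, and the $e$ are the indicator vectors of a partition of $[K]$.

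If $e_j=1$, then (2) gives $y_j=\psi(y)$ for all $y\in V$. Taking $y=h(D_e;x)$ and using (1) and Lemma 3(a), we get $F_j\cong F_e$. The $F_j$ are pairwise non-isomorphic, so each block is a singleton $\{j\}$, with $\langle e,\mathbf1\rangle=w_j$. ∎

### 4.2 Proof of Theorem 1

Pass every example through Lemma 1(a). Run one copy of FIT for each $g_i$, obtaining its values through Lemmas 1(a) and 2(a). Whenever a new reference appears, restart all copies, keeping the examples. Scale each output $\hat g_i$ by a positive integer to clear denominators, and write its terms as weak constraints at the $i$th most important level. They are safe, since every element of a pattern occurs in an atom.

By Proposition 1(a) and Lemma 1(b), this hypothesis orders the examples correctly.

A violating pair either produces a new reference or contains an interpretation on which some $\hat g_i$ differs from $g_i$. In the second case that copy extends its basis, unless a new reference interrupts it. While there are $\ell$ references, at most $\ell k2^\nu$ extensions are possible. The number of violating pairs is therefore at most

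$$L+k2^\nu(1+\dots+L)\le(k2^\nu+1)L^2 .$$

It remains to check that the restarts do not compound the sizes. If all references have size at most $2^\Lambda$, Lemma 1(c) gives $b=\mathrm{poly}(\Lambda)$. Every query, and so the next reference, then has size $\mathrm{poly}(\Lambda)$. This is at most $2^\Lambda$ once $\Lambda$ exceeds a constant, which we may assume by increasing $s$. By induction all references have size $\mathrm{poly}(\Lambda)$, and in fact $b=\mathrm{poly}(s)\log\Lambda$. This gives the bounds on time and output length. ∎

## 5 Learning without Violating Pairs

Violating pairs expose terms that cancel elsewhere. One structure of quasi-polynomial size can expose them all.

Let $d=\lceil\log_2(Kv)\rceil$. The elements of $U$ are the pairs $(i,\Delta)$, where $i\in[v]$ and $\Delta$ is a set of at most $d$ atoms over $[v]$. The atom $R((i_1,\Delta_1),\dots,(i_p,\Delta_p))$ holds unless $R(i_1,\dots,i_p)\in\Delta_1\cup\dots\cup\Delta_p$.

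**Lemma 4.** *If $g=\sum_ju_j\hom(F_j,\cdot)$ has between $1$ and $K$ terms, whose patterns have at most $v$ elements, then $g(U;x)$ is a non-zero polynomial.*

*Proof.* Let $n$ be the number of elements of one of the patterns. For a set $S$ of atoms over $[n]$, define

$$\mu(S)=\sum_ju_j\cdot\#\{\text{isomorphisms }F_j\to([n],S)\}.\tag{4}$$

The patterns are non-isomorphic, so $\mu\ne0$. By Möbius inversion, $G(\Delta)=\sum_{S\cap\Delta=\emptyset}\mu(S)$ is not identically zero. Take an inclusion-minimal $\Delta$ with $G(\Delta)\ne0$. For every $\Delta'\subseteq\Delta$, inclusion–exclusion and minimality give

$$\sum_{S\cap\Delta=\Delta'}\mu(S)=(-1)^{|\Delta'|}G(\Delta)\neq0 .$$

So every subset of $\Delta$ occurs as $S\cap\Delta$ for a copy $S$ of some $F_j$.

Suppose $\Delta_0\subseteq\Delta$ involves $\beta\ge1$ elements. Then $S\cap\Delta_0$ is determined by $j$ and the preimages of those elements. Hence $2^{|\Delta_0|}\le Kv^\beta$, and $|\Delta_0|\le d\beta$. By Hall's theorem, each atom of $\Delta$ can be assigned to one of its own elements so that the set $\Delta_i$ assigned to $i$ has at most $d$ members.

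The elements $(i,\Delta_i)$, for $i\in[n]$, induce in $U$ exactly the complement of $\Delta$. The product of their weights therefore has coefficient $G(\Delta)\ne0$ in $g(U;x)$. ∎

*Proof of Theorem 2.* Take $K=s2^\nu$ and $v=s$, so that $U$ has size $s^{O(\nu+\log s)}$. Suppose the reference costs do not span all cost vectors. Then some linear combination of levels vanishes on their span but is a non-zero count function. By Lemma 4, a blow-up of $U$ with random multiplicities in $[2v]$ becomes a new reference with probability at least $1/2$. So $O(s)$ trials complete the references with high probability.

Now run FIT for each $g_i$ with the example $U$. Lemma 4 shows that $\mathrm{span}(U)$ is the whole space, so Proposition 1(c) applies.

For the last claim, take $J_1$ as the reference. Then $g_1$ is a positive multiple of $c_1$, and Proposition 1(c) applies without $U$. ∎

*Proof of Theorem 3, parts 1 and 2.* Use unary predicates $p_1,\dots,p_n$, and let $t<n$. For a $t$-set $N\subseteq[n]$, let $f_N$ count the elements that lack exactly the predicates indexed by $N$. By inclusion–exclusion, $f_N$ is the cost of $2^t$ negation-free weak constraints with weights $\pm1$. Let $I_N$ be the one-element interpretation of this type. The target is $f_{N_1}+\dots+f_{N_m}$, with independent uniform $N_i$.

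Simulate a teacher who answers ordering queries using only the sets revealed so far. If a proposed hypothesis fails to tie $I_N$ with the empty interpretation for some $t$-set $N$ not yet revealed, this teacher returns the first such pair. Otherwise it reveals the next $N_i$ and returns $(I_{N_i},\emptyset)$.

Suppose the learner takes time at most $\rho$ up to its $m$th proposal. The simulated teacher is truthful unless some $N_i$, while unrevealed, coincides with the type of a queried element or with a returned set. Those sets are independent of $N_i$, so this has probability at most $m(\rho+m)/\binom nt$. Outside this event, each of the first $m$ proposals has a violating pair.

For part 1, take $m=n$ and a sufficiently large constant $t$, so that $k=2^tm$. For part 2, take $m=1$ and $t=\lfloor\log_2n\rfloor$. ∎

*Proof of part 3.* Let $m$ be large, and let $\gamma$ be the largest integer with $(2^\gamma)!\le m$. Thus $\gamma=\Theta(\log\log m)$. Build a structure $\Gamma$ from the following parts, using a separate predicate for each kind of link.

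- A directed path $a_1,\dots,a_m$.
- For each $i\in[m]$, a set $C_i=\{i\}\times\{0,1\}^\gamma$ and elements $p_i^0,p_i^1$.
- For each linear order of each $C_i$, a fresh directed path of $2^\gamma$ elements. Its $j$th element is linked to the $j$th member of the order. Its first element is linked to $p_i^0$ or $p_i^1$ according to the parity of the order.
- Elements $q_i^0,q_i^1$ for $0\le i\le m$, all atoms $add(q_{i-1}^\alpha,p_i^\beta,q_i^{\alpha\oplus\beta})$, and a unary mark on $q_0^0$ and $q_m^0$.

Every automorphism of $\Gamma$ fixes the $a_j$ and preserves each $C_i$. It swaps $p_i^0$ and $p_i^1$ exactly when it permutes $C_i$ oddly. The marks and the $add$ atoms allow exactly the even numbers of swaps. So permutations $\pi_i$ of the $C_i$ extend to an automorphism if and only if $\prod_i\mathrm{sgn}(\pi_i)=1$.

Independently for each $i$, choose distinct uniform indices $j_{i1},\dots,j_{i\gamma}\in[m]$ and a uniform subset $N_i$ of the remaining indices. Put $N_{i,z}=N_i\cup\{j_{it}:z_t=1\}$. For $\pi=(\pi_i)$, let $F_\pi$ be $\Gamma$ together with the atoms $R(\pi_i(i,z),a_j)$ for $j\in N_{i,z}$.

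For fixed $i$ the sets $N_{i,z}$ are distinct. Hence the $F_\pi$ fall into exactly two isomorphism classes, $F_+$ and $F_-$, according to the product of the signs. The target is $f=\hom(F_+,\cdot)-\hom(F_-,\cdot)$, of size $\mathrm{poly}(m)$.

The value $f(G)$ is a positive multiple of

$$\sum_\pi\prod_i\mathrm{sgn}(\pi_i)\hom(F_\pi,G)=\sum_{\varphi:\Gamma\to G}\prod_i\det B_i^\varphi .$$

Here the entry of $B_i^\varphi$ in row $y\in C_i$ and column $z$ indicates that $R(\varphi(y),\varphi(a_j))$ holds for all $j\in N_{i,z}$. A non-zero row is determined by which of the $\gamma$ elements $\varphi(a_{j_{it}})$ are linked to $\varphi(y)$. A non-singular matrix needs all $2^\gamma$ possibilities. So $f(G)\ne0$ requires images of the $a_j$ and, for each $i$, an element linked to all images indexed by $N_i$ and to none indexed by the $j_{it}$.

Fix these $2m$ elements of $G$. If the element for $i$ lacks $d$ of its $m$ possible links, the required event has probability at most

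$$(d/m)^\gamma\,2^{\gamma-d}\le(2\gamma/m)^\gamma,$$

using $d/\gamma\le2^{d/\gamma}$. Writing $|G|$ for the number of elements, we obtain

$$\Pr[f(G)\ne0]\le|G|^{2m}(2\gamma/m)^{\gamma m}.\tag{5}$$

Fix the learner's coins and consider the run in which every answer is a tie. If its queries have at most $\frac12(m/2\gamma)^{\gamma/2}=s^{\Omega(\log\log s)}$ elements in total, (5) shows that this is the actual run with probability at least $1-4^{-m}$.

Suppose its output is equivalent to one of the possible targets. By Lemmas 4 and 2(b), that target is non-zero on some $G$ of size $\mathrm{poly}(m)$. Every equivalent target must also separate $G$ from the empty interpretation. By (5), this has probability at most $4^{-m}$ for large $m$. ∎

## 6 Related Work

Later versions of ILASP improve its handling of many examples, noise and conflicts (Law et al. 2016, 2018; Law 2023). They solve passive tasks that also include normal rules, choice rules and hard constraints, and they return optimal solutions from a listed search space. Theorem 1 concerns weak constraints only and needs a teacher. To our knowledge it is the first polynomial-time learnability result for first-order weak constraints with bodies of unbounded size.

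The closest result in learning theory is that of Schapire and Sellie (1996), who learn sparse polynomials on the Boolean cube from value and equivalence queries. This corresponds to count functions whose patterns have one element. Measuring progress by the rank of a matrix of values is standard in that line of work (Beimel et al. 2000). The targets in parts 1 and 2 of Theorem 3 are the usual hard instances for sparse interpolation (Roth and Benedek 1991). Grounding does not reduce our problem to theirs, since a body with $v$ variables can have $v!$ distinct ground instances on just $v$ constants.

Unions of conjunctive queries under set semantics are learnable from membership and equivalence queries (ten Cate et al. 2013), and c-acyclic conjunctive queries from membership queries alone (ten Cate and Dalmau 2021). These algorithms rely on monotonicity and identify a body only up to homomorphic equivalence, which does not determine its cost. Koriche and Zanuttini (2010) study query learning of propositional preference networks.

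Homomorphism counts determine a structure (Lovász 1967; Chaudhuri and Vardi 1993). Chen et al. (2022) and ten Cate et al. (2025) study identification from few counts, without a polynomial bound on the size of the queries. Fitting counts without a teacher is studied in *Fitting Conjunctive Queries under Bag Semantics* (2026).

Several of our tools adapt known ideas. Curticapean et al. (2017) use direct products to separate the terms of a known count function. Definition 3 follows the flat extensions of Curto and Fialkow (1996). The modular reduction in Lemma 2(a) is that of Kedlaya and Umans (2011). The counting in Lemma 4 follows Müller (1977), and the parity chain in $\Gamma$ is in the style of Cai et al. (1992).

## 7 Conclusion and Future Work

Ordering queries and a small number of violating pairs suffice to learn weak constraints exactly, with arbitrary weights and priorities, in time polynomial in the target size, the examples and $2^\nu$. For negation-free targets with one level, the number of violating pairs is optimal up to a constant factor.

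The polynomial has high degree, and the algorithm has not been implemented. Its output need not be a shortest hypothesis or use a prescribed set of weights. The teacher must answer exactly, including on interpretations that a particular background program would exclude. It remains open whether the dependence on $2^\nu$ can be removed when violating pairs are available, and whether multiplicities can then be dropped from the queries.

## Appendix A The Query Encodings

### A.1 From orderings to values: proof of Lemma 1

The *sign* of a vector is the sign of its first non-zero entry. One ordering query reveals the sign of any rational combination of cost vectors.

Keep a basis $b_1,\dots,b_\ell$ of the span of the reference costs, each $b_i$ stored as a formal combination of references. Each has positive sign, and their first non-zero positions are $l_1<\dots<l_\ell$. The learner need not know these positions. Put $l_0=0$.

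Given $G$, start with $u=c(G)$ and process $i=1,\dots,\ell$. At stage $i$, the vector $u$ vanishes up to position $l_{i-1}$. There are two cases.

- If $u$ is non-zero before $l_i$, then $u-\lambda b_i$ has the same sign for every $\lambda$. Insert $\pm u$ into the basis before $b_i$, and make $G$ a reference.
- Otherwise the sign changes at $\lambda=u_{l_i}/(b_i)_{l_i}$. Call this number $g_i(G)$ and replace $u$ by $u-g_i(G)b_i$.

If $u\neq0$ at the end, append $\pm u$ and make $G$ a reference.

Each $b_i$ is, up to sign, a reference cost reduced to zero at earlier leading positions by the references belonging to those positions when it was inserted. By Cramer's rule, all the numbers involved have bit length $\mathrm{poly}(s)\log(N+2)$, where $N$ bounds the sizes of the interpretations involved. So queries at two large opposite values of $\lambda$ distinguish the cases. Binary search and continued fractions then recover $g_i(G)$ exactly.

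For every $G$, define $(g_i(G))_i$ as the coordinates of the unique vector in the span that agrees with $c(G)$ at $l_1,\dots,l_\ell$. This agrees with the procedure and is linear in $c(G)$, which gives (a) and (c). For costs in the span, $c(A)-c(A')=\sum_i(g_i(A)-g_i(A'))b_i$. Its sign is that of the first non-zero coefficient, which gives (b). ∎

### A.2 Element weights: proof of Lemma 2

(a) First let $x$ be integral. If a prime $p$ does not divide the common denominator $q$, then $f(G;x)\equiv f(G;x\bmod p)\pmod p$. The right side is the value of $f$ on a blow-up with at most $p|G|$ elements.

We have $|qf(G;x)|\le B:=K2^b(1+\|x\|_1)^v$. Split an initial segment of the primes into $2b+1$ disjoint groups, each with product greater than $2^{b+1}B$. All these primes can be polynomially bounded. For every group containing no divisor of $q$, Chinese remaindering and rational reconstruction give $f(G;x)$. At most $b$ groups contain a divisor, so the majority result is correct.

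For $x=y/a$ with $y$ integral, interpolate $t\mapsto f(G;ty)$ from $t=0,\dots,v$ and evaluate at $1/a$.

(b) While more than $v$ coordinates are non-zero, choose $v+1$ of them, say $x_1,\dots,x_{v+1}$, and replace each $x_i$ by $x_i(1-t/i)$. The resulting polynomial in $t$ has degree at most $v$ and is non-zero at $0$. It is therefore non-zero at some $t\in[v+1]$, where one more coordinate vanishes. Each step adds $O(\log v)$ bits to a coordinate. Finally, replace the remaining coordinates one at a time by values in $\{0,\dots,v\}$ that keep the polynomial non-zero. ∎

### A.3 Searching over spanning trees

Let $g$ be as in Lemma 3, with $g(G_0)\ne0$. Let $g_n$ be the sum of its terms whose patterns have $n$ elements. Weighted values of $g_n$ are available by scaling all weights and interpolating. Choose $n$ with $g_n(G_0)\ne0$.

We identify sets of atoms over $[n]$ with structures on $[n]$. With $\mu$ as in (4),

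$$n!\,g_n(G;x)=\sum_S\mu(S)\hom(S,G;x).\tag{6}$$

A *tree* will mean a tree on $\{0\}\cup[n]$ rooted at $0$. We write $u^-$ for the parent of $u$. Two distinct elements are *neighbours* in $S$ if they share an atom. We say that $S$ *supports* $T$ if $u$ and $u^-$ are neighbours whenever $u^-\ne0$. Define

$$M_T(A)=\sum_{S\subseteq A,\ S\text{ supports }T}\mu(S).$$

For a map $\varphi:[n]\to G$, let $G^\varphi$ be the set of atoms over $[n]$ whose images hold in $G$. We call $\varphi(u)$ the *colour* of $u$, and set $\varphi(0)=0$. The pair $(T,\varphi)$ is *live* if $M_T(G^\varphi)\neq0$. Liveness is invariant under renaming $[n]$. By (6), $G_0$ has a live pair in which every node is a child of $0$.

A *price* assigns an integer, or $-\infty$, to each pair of colours. The price of $(T,\varphi)$ is the sum over $u\in[n]$ of the prices of $(\varphi(u^-),\varphi(u))$. Finite prices are written in unary.

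**Lemma 5.** *The maximum price of a live pair can be computed in randomised polynomial time. It is reported as $-\infty$ if no live pair has finite price.*

*Proof.* We first show how to evaluate

$$\Phi_G(z)=\sum_{T,\varphi}M_T(G^\varphi)\prod_{u\in[n]}z(\varphi(u^-),\varphi(u)).$$

For an integer $R\ge1$, build a structure $G_R$ with elements $(a,d,i;\,a',i';\,\epsilon)$. Here $a\in G$ is a colour, $d\in[n]$ is a depth and $i\in[R]$ is a tag. If $d>1$, then $(a',i')\in G\times[R]$ is a request for a parent, and $\epsilon\in\{0,1\}$. If $d=1$, then $a'=i'=\epsilon=0$. The element has weight $(-1)^\epsilon z(a',a)/R$.

An atom holds in $G_R$ if its colours form an atom of $G$, with one exception. It does not hold if it contains both an element $(a,d,i;a',i';1)$ and an element beginning $(a',d-1,i')$.

In $\hom(S,G_R;\cdot)$, sum first over the bits $\epsilon$. A node of depth greater than 1 may take $\epsilon=1$ exactly when no neighbour meets its request, and then its two contributions cancel. What remains is the sum over assignments in which every request is met.

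Fix the colours and depths, and sum over the requests. The result depends on the tags only through the partition of $[n]$ that they induce. A partition with $j$ classes has total weight $R(R-1)\cdots(R-j+1)/R^n$. This is a polynomial in $1/R$ of degree less than $n$, with constant term $1$ if $j=n$ and $0$ otherwise.

Interpolating from $R=1,\dots,n$ to $1/R=0$ therefore leaves only the case of distinct tags. In that case each node of depth $d>1$ chooses one neighbour of depth $d-1$ as its parent. Depths together with such choices correspond bijectively to the trees supported by $S$. By (6), we obtain $\Phi_G(z)$.

Now use $G\times J_n$ in place of $G$, with prices that ignore the second coordinate. If $(T,\varphi)$ is live, the monomial of $(T,(\varphi,\mathrm{id}))$ arises only from the $n!$ renamings of that pair. Its coefficient is $n!\,M_T(G^\varphi)\ne0$. Conversely, every monomial with non-zero coefficient comes from some live pair.

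Shift the finite prices so that they are non-negative. Substitute $0$ for each variable of price $-\infty$. Substitute $\zeta t^p$ for each variable of price $p$, with an independent random integer $\zeta$. Interpolate in $t$. By the Schwartz–Zippel lemma, the degree is the maximum shifted price with high probability. ∎

Replacing $G$ by $G\times J_N$ does not affect liveness. We may therefore give nodes freely chosen labels from any set of polynomial size, and let prices depend on the labels of a node and its parent. For example, labels can be forced to record depth. A fixed number of objectives can be maximised lexicographically by scaling them by polynomial factors.

Even knowing how often each pair of colours occurs does not determine the tree, since colours can repeat. The next lemma recovers it.

**Lemma 6.** *If the maximum price is finite, a live pair attaining it can be found in randomised polynomial time.*

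*Proof.* We use three objectives in lexicographic order. The first is the given price.

The second makes nodes report their subtree sizes. Let $n_u$ be the number of nodes in the subtree at $u$. Give each $u\in[n]$ labels $s_u\in[n]$ and $t_u\in[n^2]$, subject to $t_u=t_{u^-}+s_u$ and $t_0=0$. Maximise

$$\sum_{u\in[n]}(2t_u-s_u^2)=\sum_{u\in[n]}(2s_un_u-s_u^2).$$

At an optimum, $s_u=n_u$ for every $u$. Call a live pair *admissible* if it is optimal for the first two objectives.

The third objective depends on a finite set $Y$ of *types*. A type $y$ has:

- a colour and a size $s_y$;
- an integer $0\le m_y(z)\le s_y/s_z$ for every type $z$ with $2s_z\le s_y$;
- optionally, a designated type $\eta_y$ of size strictly between $s_y/2$ and $s_y$.

Exactly one type has size $n+1$ and colour $0$, and it is given to the root. Every other node $u$ chooses a type of colour $\varphi(u)$ and size $s_u$.

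Call a child *light* if its subtree has at most half the size of its parent's, and *heavy* otherwise. A node has at most one heavy child. The numbers $m_y(z)$ predict the types of the light children, and $\eta_y$ predicts that of the heavy child.

Let $c_u(z)$ count the children of $u$ of type $z$, and put $W(s)=\lceil(n+1)^4/s^3\rceil$. A node $u$ of type $y$, including the root, scores

$$W(s_y)\Big([u\text{ has a child of type }\eta_y]+\sum_{z:\,2s_z\le s_y}\big(2m_y(z)c_u(z)-m_y(z)^2\big)\Big).$$

Apart from a known constant, the total is a sum of terms depending on a node and its parent. So Lemma 5 computes $\mathrm{score}(Y)$, the maximum total over admissible pairs and their typings.

Start with the root type and one type for each size in $[n]$ and colour in $G$, with all $m_y(z)=0$ and no designated types. The score is then $0$. It never exceeds $(n+1)^5(n^2+1)$, because $2mc-m^2\le c^2$.

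A *move* creates a copy $y'$ of a type $y$, changing one number $m_y(z)$ or the designated type. If $y$ is the root type, $y'$ replaces it. Otherwise $y'$ is added, with $m_x(y')=0$ wherever this is defined. There are polynomially many moves. Keep applying one that increases the score until none does. This takes polynomially many steps.

We claim that in an optimal typed tree for the final $Y$, every node's predictions are correct. Suppose that node $u$, of type $y$ and size $s$, has $m_y(z)\ne c_u(z)$ for some $z$, or has a heavy child not of type $\eta_y$. Make the move that corrects this entry, and give $u$ the new type. This is allowed because $c_u(z)\le s/s_z$. The score of $u$ rises by at least $W(s)$.

The only other score that can change is that of its parent, say of size $S$. It falls by at most $W(S)$ if $u$ is heavy, and by at most $2(S/s)W(S)$ if $u$ is light. Now $W$ is strictly decreasing on $[n+1]$, and for $2s\le S$,

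$$W(s)\ge 4(S/s)\,(n+1)^4/S^3>2(S/s)\,W(S).$$

So the move increases the score, a contradiction.

The tree can now be read from $Y$, starting at the root type. A node of type $y$ has $m_y(z)$ children of each light type $z$. It has one further child, of type $\eta_y$, exactly when $1+\sum_zm_y(z)s_z<s_y$. This recovers an admissible pair up to renaming. ∎

### A.4 Certifying a pattern: proof of Lemma 3

Let $T$ be a tree and $A$ a structure on $[n]$. Define $\hat A$ with elements $(u,0)$ for all $u$, and $(u,1)$ whenever $u^-\ne0$. An atom holds in $\hat A$ if it projects to an atom of $A$ and does not contain some $(u,1)$ together with an element over $u^-$. Let $D(T,A)$ be the disjoint union of $\hat A$ and the structures $A-a$ obtained by deleting one atom $a$.

We will find $T$ and $F$ such that, with $X=Z\sqcup D(T,F)$,

$$M_T(F)\ne0,\quad\text{and}\quad M_T(F\cap X^\varphi)=0\ \text{ for every }\varphi:[n]\to X\text{ with }F\not\subseteq X^\varphi.\tag{7}$$

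We maintain a state $(T,A)$ with $M_T(A)\neq0$. Lemma 6 applied to $G_0$ gives an initial state $(T,G_0^\varphi)$.

Call two nodes *comparable* if one is an ancestor of the other. Call an atom *vertical* if its distinct elements are pairwise comparable in $T$. Let $\mathrm{depth}(T)$ be the sum of the depths of all nodes. The *potential* of a state is

$$\big(\mathrm{depth}(T),\ -\#\{\text{vertical atoms of }A\}\big),$$

ordered lexicographically. It takes polynomially many values. Whenever it increases, we start again at step 1.

*Step 1: remove non-vertical atoms.* Suppose that incomparable nodes $u,w$ are neighbours in $A$, with $u$ no deeper than $w$. Let $T'$ be obtained by making $w$ the parent of $u$. Then $\mathrm{depth}(T')>\mathrm{depth}(T)$.

Write $A_{uw}$ for $A$ without the atoms containing both $u$ and $w$, and let $p$ be the parent of $u$ in $T$. Counting in two ways the sets $S\subseteq A$ that support both trees gives

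$$M_T(A)-M_T(A_{uw})=M_{T'}(A)-M_{T'}(A_{up}),$$

where the last term is omitted if $p=0$.

Use Lemma 6 to maximise depth over the live pairs of $G=A$, and of $G=A_{up}$ if $p\neq0$. If this finds $(T'',\varphi)$ deeper than $T$, move to $(T'',G^\varphi)$, which increases the potential. Otherwise the right side is zero, and we replace $A$ by $A_{uw}$. This preserves $M_T(A)$ and the potential. After at most $n^2$ such replacements, all atoms are vertical.

*Step 2: test each atom.* Put $X=Z\sqcup D(T,A)$. For each atom $a$ of $A$, consider $G=(A-a)\times X$. Let $\alpha(u)$ count the atoms of $A-a$ whose deepest element is $u$.

Allow only those pairs $(T'',(\varphi_1,\varphi_2))$ in which $\varphi_1$ maps the parent of each node in $T''$ to the parent of its image in $T$, with $\varphi_1(0)=0$. Among the live ones, use Lemma 6 to maximise

$$\Big(\mathrm{depth}(T''),\ -\sum_u\alpha(\varphi_1(u))\Big).$$

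The map $\varphi_1$ is injective on each path from the root and preserves depth. Hence $G^{(\varphi_1,\varphi_2)}$ has at most $\sum_u\alpha(\varphi_1(u))$ atoms that are vertical in $T''$.

Let $|A|$ be the number of atoms of $A$. If the optimum is at least $(\mathrm{depth}(T),\,1-|A|)$, we therefore obtain a state of larger potential. Otherwise no pair $(T,(\mathrm{id},\varphi))$ is live, because each has exactly that objective value. In other words, $M_T((A-a)\cap X^\varphi)=0$ for every $\varphi$.

If the second outcome occurs for every $a$, stop with $F=A$. Whenever $F\not\subseteq X^\varphi$, we have $F\cap X^\varphi=(F-a)\cap X^\varphi$ for some $a$. So (7) holds, and the procedure takes polynomial time.

It remains to check the statement of the lemma with $D=D(T,F)$. Since $M_T(F)\ne0$, the structure $F$ contains a spanning copy of some $F_j$ that supports $T$. So $F$ is a pattern, and it supports $T$.

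For (a), note that $F$ and every $F-a$ are induced substructures of $D$. Compare the coefficients of the product of the weights of each. They show that $P$ has a bijective homomorphism to $F$ and none to any $F-a$. Hence $P\cong F$.

For (b), give $(u,\epsilon)\in\hat F$ the weight $(-1)^\epsilon y_u$, and give the rest of $D$ weight zero. For structures $P$ with at most $v$ elements, let $\tau(P)$ be the coefficient of $y_1\cdots y_n$ in the resulting count. By interpolation, $\tau$ is a fixed rational combination of functions $\hom(\cdot,D;x)$.

Summing over the bits $\epsilon$ shows that $\tau(P)$ counts the bijective homomorphisms $P\to F$ whose image supports $T$. In particular $\tau(F)>0$. Finally, with $X=Z\sqcup D$,

$$\begin{aligned}\sum_ju_j\tau(F_j)\hom(F_j,X;x)&=\sum_{S\subseteq F,\ S\text{ supports }T}\mu(S)\hom(S,X;x)\\&=\sum_{\varphi:[n]\to X}M_T(F\cap X^\varphi)\prod_ux_{\varphi(u)}\\&=M_T(F)\hom(F,X;x),\end{aligned}$$

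where the last step is (7). This proves (b) with $\kappa=M_T(F)$. ∎
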